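# A Global Normal Form for the Saddles of Loopy Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed points of loopy belief propagation are known to be the zero gradient points of one function of reparameterizations, and to be saddles of it. We determine this function up to a change of coordinates. For every discrete model with positive potentials in which each variable lies in at least two factors, a single analytic diffeomorphism of the whole space of reparameterizations turns the function into the Bethe objective of the variable beliefs plus a sum of squares. For cluster variation methods, a similar formula with an indefinite quadratic form holds on an open set containing all fixed points.

We then classify the saddles of pairwise models, up to local analytic coordinates and nondegenerate quadratic terms. With binary variables, they are exactly the critical points of finite multiplicity (necessity is due to Watanabe). With unrestricted finite domains, they are exactly the critical points $\log(1+f)$, where $f$ is a polynomial that vanishes at the point together with its gradient.

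## 1 Introduction

Loopy belief propagation (BP) [8] estimates the marginals of a graphical model by iterating local updates. Its fixed points have two variational descriptions. Yedidia et al. [16] identified them with the stationary points of the Bethe variational problem, whose unknowns are beliefs. Werner [14, 15] identified them with the zero gradient points of an unconstrained function $F_{\rm b}$ of reparameterizations, and proved that all these points are saddles. He noted that the shape of the saddles is not known in advance, and he expected the result to extend to cluster variation methods. Stationarity of a Bethe functional of messages also appears in [3].

Other work compares the two descriptions to first and second order. Peltre [9] proved the first-order correspondence for Bethe–Kikuchi functionals on hypergraphs and described the beliefs at which it degenerates. Watanabe and Fukumizu [12] related the Hessian of the Bethe free energy to linearized BP. Min–max formulations, which relate optimal values, are due to Minka [5] and Heskes [4]. Recently, Watanabe [11] proved that a binary pairwise model has finitely many fixed points, even over the complex numbers.

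Our main contribution (Theorem 1) is an identity between the two functions. Assume that the potentials are positive and that every variable lies in at least two factors. Let $\Psi(\nu)$ be the Bethe objective maximized over the factor beliefs, with the variable beliefs $\nu$ held fixed. We construct global analytic coordinates $(\nu,z)$ on the space of reparameterizations in which

$$F_{\rm b}=\Psi(\nu)+|z|^2 .$$

The zero gradient theorem and the saddle theorem of [14] follow from the first two derivatives of this identity. The identity itself holds to all orders, at degenerate fixed points, and away from fixed points. For cluster variation methods, we prove a version of it on an open set containing all fixed points.

We use the identity to find all shapes that a saddle of a pairwise model can have, up to local coordinates and nondegenerate quadratic terms. Theorem 2 gives the answer for binary variables and Theorem 3 for unrestricted finite domains.

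Several ingredients are borrowed. The reduced objective $\Psi$ goes back to Welling and Teh [13]. The function $G_1$ in §3 is the inner optimum of the double-loop algorithms [4]. It is an entropic Moreau envelope, and we use the Hamilton–Jacobi equation that such envelopes satisfy. The coordinates come from the homotopy method of Moser [6] and Palais [7]. The realization arguments are in the spirit of universality theorems such as [2], and §4.4 uses Pearl's observation that a conditional probability table without evidence passes information only forward.

In §2 we define the two functions. We prove the normal form in §3, classify the saddles in §4, and discuss the limits of the results in §5.

## 2 The function of reparameterizations

### 2.1 Regions and counting numbers

Each variable $u\in V$ has a finite domain $X_u$ with $|X_u|\ge2$. We are given finitely many regions $r\subseteq V$ with nonzero real counting numbers $c_r$. A region is positive or negative according to the sign of $c_r$. Subscripts $+$ and $-$ restrict a vector to the positive or the negative regions.

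A belief vector $\mu=(\mu_r)$ consists of a positive probability distribution on each $X_r=\prod_{u\in r}X_u$. We impose marginalization conditions $A\mu=0$, each saying that two of the $\mu_r$ have the same marginal on some common variables. We assume throughout that *these conditions make the belief of each negative region a marginal of the belief of a positive region.* This covers the cluster variation method, with the regions of counting number zero eliminated.

Let $L$ be the set of belief vectors satisfying $A\mu=0$. It contains the uniform vector $\bar\mu$. Let $T$ be its tangent space. For finite parameters $\theta=(\theta_r)$, the variational objective is

$$\Phi(\mu)=\theta\mu+\sum_r c_rH(\mu_r),\qquad \mu\in L, \tag{1}$$

where $H$ is the entropy.

Let $Y$ be the space of vectors that sum to zero on each $X_r$. We take $\theta\in Y$, since additive constants play no role. Writing $\oplus$ for log-sum-exp, define

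$$\mathcal A=\Big\{h\in Y \Bigm| \sum_r c_rh_r\mu_r=\theta\mu\ \ \forall\mu\in L\Big\},\qquad F(h)=\sum_r c_r\bigoplus_{x_r}h_r(x_r). \tag{2}$$

Thus $h\in\mathcal A$ means that $(c_rh_r)_r$ is a reparameterization $\theta+\alpha A$, where each block of $\alpha$ sums to zero.

The beliefs $p(h)$ of $h$ are given by $p(h)_r\propto\exp h_r$. We call $h\in\mathcal A$ a *fixed point* if $p(h)\in L$. The tangent space of $\mathcal A$ is the annihilator of $T$ under the nondegenerate form $\sum_r c_rw_r\delta_r$ on $Y$, and

$$\mathrm dF(w)=\sum_r c_rw_r\,(p(h)-\bar\mu)_r .$$

Hence the fixed points are the zero gradient points of $F$ on $\mathcal A$, as in [9, 14].

### 2.2 The Bethe case

In the *Bethe case*, the positive regions are the factors, with $c_r=1$. The negative regions are the variables, with $c_u=1-n_u$, where $n_u\ge2$ is the number of factors containing $u$. The conditions $A\mu=0$ tie each factor to its variables.

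For a pairwise model on a graph $(V,E)$, the function of [14] is

$$F_{\rm b}(\theta')=\sum_u(1-n_u)\bigoplus_{x_u}\theta'_u(x_u)+\sum_{\{u,v\}\in E}\ \bigoplus_{x_u,x_v}\big[\theta'_{uv}(x_u,x_v)+\theta'_u(x_u)+\theta'_v(x_v)\big], \tag{3}$$

where $\theta'_u=\theta_u-\sum_v\alpha_{uv}$ and $\theta'_{uv}=\theta_{uv}+\alpha_{uv}+\alpha_{vu}$. It is unchanged when a constant is added to $\alpha_{uv}$, so we let each $\alpha_{uv}$ sum to zero.

Put $h_u=\theta'_u$ and $h_{uv}=\theta'_{uv}+\theta'_u+\theta'_v$. Then $(c_rh_r)_r=\theta+\tilde\alpha A$ with $\tilde\alpha_{uv}=\alpha_{uv}+\theta'_u$. The affine map $\alpha\mapsto\tilde\alpha$ is invertible because $n_u\ne1$. So (3) is the function (2) in other affine coordinates.

The condition $n_u\ne1$ is also needed in [14], because $F_{\rm b}$ does not depend on $\alpha_{uv}$ when $u$ is a leaf.

### 2.3 The reduced objective

For two vectors indexed by the positive regions, or by the negative regions, write $\langle a,b\rangle=\sum_r|c_r|\,a_rb_r$. Let $H_\pm$ and $F_\pm$ be the sums of $|c_r|H(\mu_r)$ and of $|c_r|\bigoplus h_r$ over the regions of the given sign. Then $\Phi=\theta\mu+H_+-H_-$ and $F=F_+-F_-$.

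Let $\Lambda$ and $T_-$ be the images of $L$ and $T$ under $\mu\mapsto\mu_-$. Let $\Pi$ be the orthogonal projection onto $T_-$. Gradients on $\Lambda$ and $T_-$ refer to $\langle\cdot,\cdot\rangle$. Define

$$\Psi(\nu)=\max\{\Phi(\mu)\mid\mu\in L,\ \mu_-=\nu\},\qquad\nu\in\Lambda. \tag{4}$$

We repeatedly use a standard fact. Consider a linear function plus a positive combination of the entropies, on an affine slice of normalized beliefs that contains a positive point. It has a unique maximizer. The maximizer is positive, because entropy has infinite slope at the boundary. It is also nondegenerate, and so it depends analytically on the data.

Since $\mu_+$ determines $\mu$, this applies to (4). Thus $\Psi$ is analytic, and its stationary points correspond to those of $\Phi$. The function $S=\Psi+H_-$ has negative definite Hessian, this being a Schur complement of the Hessian of $H_+$ on $L$.

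## 3 Global properties

### 3.1 Convex directions

We first split off the directions in which $F$ is convex or concave. The tool is a global Morse lemma, proved in the appendix.

**Lemma 1.** *Let $f(a,w)$ be analytic on $\mathbb R^j\times\mathbb R^k$. Suppose that its Hessian in $w$ is positive definite everywhere, and that $f(a,\cdot)$ has a minimizer $w^*(a)$ for every $a$. Then there is an analytic diffeomorphism $(a,z)\mapsto(a,w(a,z))$ of $\mathbb R^j\times\mathbb R^k$ with $w(a,0)=w^*(a)$ and*

$$f(a,w(a,z))=f(a,w^*(a))+|z|^2 .$$

Let $M\supseteq\Lambda$ be the set of positive vectors in $\bar\mu_-+T_-$. For $\eta\in T_-$, let $q(\eta)$ maximize $\langle\eta,q\rangle+H_-(q)$ over $M$, and let $K(\eta)$ be the maximum. The maximizer is characterized by $\Pi\log q=\eta$, and $\nabla K=q-\bar\mu_-$. For $\nu\in M$, the weighted relative entropy is

$$D(\nu\|q(\eta))=\langle\nu,\log\nu-\log q(\eta)\rangle=K(\eta)-\langle\eta,\nu\rangle-H_-(\nu). \tag{5}$$

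For $0<t\le1$ define

$$G_t(\eta)=\max_{\nu\in\Lambda}\Big[\Psi(\nu)-\frac1t\,D(\nu\|q(\eta))\Big]. \tag{6}$$

Finally, put $k=\dim Y_+-\dim T$ and $k'=\dim Y_--\dim T_-$.

**Lemma 2.** *There are global analytic coordinates $(\eta,z,z')\in T_-\times\mathbb R^k\times\mathbb R^{k'}$ on $\mathcal A$ in which*

$$F=G_1(\eta)+|z|^2-|z'|^2 .$$

*The point $(\eta,0,0)$ has beliefs $q(\eta)$ on the negative regions.*

*Proof.* Fix $h_-=\tau\in Y_-$. Let $\mu$ maximize $\theta\mu+\langle\tau,\mu_-\rangle+H_+(\mu)$ over $L$, and let $U(\tau)$ be the maximum. Let $h^*_+\in Y_+$ equal $\log\mu_+$ up to a constant on each region. Stationarity of $\mu$ says exactly that $(h_+^*,\tau)\in\mathcal A$.

The points of $\mathcal A$ with $h_-=\tau$ have $h_+\in h_+^*+N$, where

$$N=\{w\in Y_+\mid\langle w,\delta_+\rangle=0\ \ \forall\delta\in T\}.$$

This space has dimension $k$. The derivative of $F_+$ at $h_+^*$ is $\langle\cdot,\mu_+\rangle$, which vanishes on $N$. Hence $h_+^*$ minimizes $F_+$ on $h_+^*+N$, with value $\langle h_+^*,\mu_+\rangle+H_+(\mu)=U(\tau)$. The Hessian of $F_+$ is positive definite on $Y_+$. By Lemma 1, there are coordinates $(\tau,z)$ on $\mathcal A$ in which

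$$F=U(\tau)-F_-(\tau)+|z|^2.$$

The value $U(\tau)$ depends only on $\eta=\Pi\tau$. By the same argument as above, $F_-$ is minimized on $\{\tau\in Y_-\mid\Pi\tau=\eta\}$ at $\log q(\eta)$, up to constants, with value $K(\eta)$. A second application of Lemma 1 gives

$$F=U(\eta)-K(\eta)+|z|^2-|z'|^2 .$$

Since $U(\eta)=\max_\nu[S(\nu)+\langle\eta,\nu\rangle]$, equation (5) shows that $U-K=G_1$. ∎

### 3.2 Deformation to the variational objective

It remains to compare $G_1$ with $\Psi$. We follow a level set of $G_t$ as $t$ goes from $0$ to $1$. The main issue is to keep the trajectories from escaping to infinity, which corresponds to beliefs reaching the boundary.

**Lemma 3.** *There is an analytic diffeomorphism $\sigma$ from $\Lambda$ onto an open subset of $T_-$ such that $G_1\circ\sigma=\Psi$. Its image contains every zero gradient point of $G_1$. If $\nabla\Psi(\nu)=0$, then $q(\sigma(\nu))=\nu$. In the Bethe case, $\sigma$ is onto $T_-$.*

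*Proof.* **The maximizer.** By (4) and (5), problem (6) amounts to maximizing

$$t\,\theta\mu+tH_+(\mu)+(1-t)H_-(\mu)+\langle\eta,\mu_-\rangle \tag{7}$$

over $\mu\in L$. For $0<t\le1$ it therefore has a unique maximizer $\nu=\mu_-$, characterized by

$$\eta=\Pi\log\nu-t\nabla\Psi(\nu). \tag{8}$$

The right-hand side is $-\nabla[tS+(1-t)H_-]$. Its derivative in $\nu$ is positive definite for every $t\in[0,1]$. Hence (8) defines $\nu(t,\eta)$ on

$$\mathcal D=\big((0,1]\times T_-\big)\cup\big(\{0\}\times\Pi\log\Lambda\big).$$

By the implicit function theorem, this function extends analytically to a neighborhood of each point of $\mathcal D$.

Write $q=q(\eta)$ and $s=\log\nu-\log q$. At $t=0$ we have $\nu=q$. So $s/t$ and $D(\nu\|q)/t^2$ are analytic on $\mathcal D$. In particular, $G_t$ extends analytically to $\mathcal D$, with $G_0(\eta)=\Psi(q(\eta))$.

**The flow.** Differentiating (6) at its maximizer gives

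$$\nabla G_t=\frac{\nu-q}{t},\qquad \frac{\partial G_t}{\partial t}=\frac{D(\nu\|q)}{t^2}. \tag{9}$$

For real $a$, let

$$\omega(a)=\frac{a\mathrm e^a-\mathrm e^a+1}{\mathrm e^a-1}=\frac{\int_0^a b\,\mathrm e^b\,\mathrm db}{\int_0^a\mathrm e^b\,\mathrm db},\qquad\omega(0)=0 .$$

This function is analytic and satisfies $|\omega(a)|\le|a|$. We apply it componentwise. Since $\nu=q\mathrm e^s$ and both $\nu$ and $q$ are normalized,

$$D(\nu\|q)=\langle q,\ s\mathrm e^s-\mathrm e^s+1\rangle=\langle\nu-q,\ \omega(s)\rangle .$$

Consider the differential equation

$$\dot\eta=\zeta(t,\eta),\qquad \zeta=-\frac1t\,\Pi\,\omega(s). \tag{10}$$

The field $\zeta$ is analytic on $\mathcal D$. Because $\nu-q\in T_-$, equations (9) give $\partial_tG_t+\langle\nabla G_t,\zeta\rangle=0$. Thus $G_t(\eta(t))$ is constant along every solution.

**Growth of the field.** Let $\|\cdot\|$ be the maximum norm, and let $C$ denote constants that depend only on the model. A positive distribution $p$ on $j$ points satisfies

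$$\sum_x\Big(p(x)-\frac1j\Big)\log p(x)\ \ge\ \frac{\|\log p\|}{j}-\log j. \tag{11}$$

At the maximizer of (7), the derivative in the direction $\mu-\bar\mu$ vanishes. Hence

$$t\langle\mu_+-\bar\mu_+,\log\mu_+\rangle+(1-t)\langle\nu-\bar\mu_-,\log\nu\rangle=t\theta(\mu-\bar\mu)+\langle\eta,\nu-\bar\mu_-\rangle .$$

The right-hand side is at most $C(1+\|\eta\|)$. Also $\|\log\nu\|\le\|\log\mu_+\|$, because $\nu$ consists of marginals of $\mu_+$. Similarly, $\langle q-\bar\mu_-,\log q\rangle=\langle q-\bar\mu_-,\eta\rangle$. Applying (11) to these two equalities yields

$$\|\log\nu\|+\|\log q\|\le C(1+\|\eta\|)\qquad\text{on }\mathcal D. \tag{12}$$

Consequently $\|\zeta\|\le C(1+\|\eta\|)/t$ for $t>0$.

For $\nu_0\in\Lambda$, start (10) at $\eta(0)=\Pi\log\nu_0$. The solution exists up to some time $t_0>0$. On $[t_0,1]\times T_-$ the field grows at most linearly, so the solution continues to $t=1$. Put $\sigma(\nu_0)=\eta(1)$. By uniqueness and analytic dependence of solutions, $\sigma$ is an analytic diffeomorphism onto an open set. Moreover,

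$$G_1(\sigma(\nu_0))=G_0(\eta(0))=\Psi(\nu_0).$$

**Zero gradient points.** Suppose that $\nabla\Psi(\nu_0)=0$. For $\eta=\Pi\log\nu_0$, equation (8) gives $\nu(t,\eta)=\nu_0=q(\eta)$ for all $t$. So $\zeta(t,\eta)=0$ and $\sigma(\nu_0)=\eta$.

Conversely, suppose that $\nabla G_1(\eta)=0$. Then $\nu(1,\eta)=q(\eta)$ by (9), and $\nabla\Psi(q(\eta))=0$ by (8). Thus $\eta=\sigma(q(\eta))$.

**The Bethe case.** Any variable beliefs extend to a point of $L$ by taking products. Hence $\Lambda=M$ is the product of the open simplices, $T_-=Y_-$, and $\mathcal D=[0,1]\times T_-$.

The maximizer in (4) has the form $\mu_r(x_r)=\mathrm e^{\theta_r(x_r)}\prod_{u\in r}b_{ru}(x_u)$. Since $\theta_r$ is bounded, $\mu_r$ is within a constant factor of a product distribution. It is therefore within a constant factor of the product of its own marginals. This gives $\|\log\mu_+\|\le C(1+\|\log\nu\|)$.

For $\delta\in T$ we have

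$$\langle\nabla\Psi(\nu),\delta_-\rangle=\theta\delta-\langle\log\mu_+,\delta_+\rangle+\langle\log\nu,\delta_-\rangle .$$

Together with (12), this shows that $\|\nabla\Psi(\nu)\|\le C(1+\|\eta\|)$.

By (8), $\Pi s=t\nabla\Psi(\nu)$. Here $\Pi$ subtracts the mean on each variable. Each $s_u$ is zero or takes both signs, since $\nu_u$ and $q_u$ are normalized. Hence

$$\|s\|\le2\|\Pi s\|\le Ct(1+\|\eta\|).$$

So $\|\zeta\|\le C(1+\|\eta\|)$ on all of $[0,1]\times T_-$. Every solution of (10) can then be continued backward from $t=1$ to $t=0$, and $\sigma$ is onto. ∎

### 3.3 The normal form

**Theorem 1.** *In the setting of §2.1, there is an analytic diffeomorphism $\Gamma$ from $\Lambda\times\mathbb R^k\times\mathbb R^{k'}$ onto an open subset of $\mathcal A$ that contains all fixed points, such that*

$$F(\Gamma(\nu,z,z'))=\Psi(\nu)+|z|^2-|z'|^2 . \tag{13}$$

*The fixed points are exactly the points $\Gamma(\nu,0,0)$ with $\nabla\Psi(\nu)=0$. Such a point has beliefs $\nu$ on the negative regions.*

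*In the Bethe case, $\Gamma$ is onto the whole space $\mathcal A$, the set $\Lambda$ is the product of the open simplices of the variables, and*

$$k'=0,\qquad k=\sum_u(n_u-1)(|X_u|-1).$$

*Proof.* Substitute $\eta=\sigma(\nu)$ from Lemma 3 into the coordinates of Lemma 2.

In the Bethe case, $T_-=Y_-$ gives $k'=0$. The space $N$ consists of the vectors $w_r=\sum_{u\in r}w_{ru}$, where $w_{ru}\in Y_u$ and $\sum_{r\ni u}w_{ru}=0$ for every $u$. This gives the value of $k$. ∎

The saddle theorem of [14] follows. In the Bethe case $k\ge1$, so the Hessian has a positive direction. As a function of a single $\nu_u$, the objective $\Psi$ is $H(\nu_u)$ plus a concave function, because each conditional entropy $H(\mu_r)-H(\mu_u)$ is concave. So the Hessian also has a negative direction.

The theorem also gives information that no statement about derivatives at fixed points can give. For example, in the Bethe case every sublevel set $\{F_{\rm b}\le c\}$ deformation retracts onto a copy of $\{\Psi\le c\}$, by shrinking $z$ to zero.

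## 4 Local properties

In this section, a *pairwise model* has a simple graph with all degrees at least two, finite domains, and finite $\theta$.

### 4.1 Stable equivalence

A *critical germ* is a real analytic function near a point where its gradient vanishes. Two critical germs are *equivalent* if they differ by a local analytic change of coordinates and an additive constant. They are *stably equivalent* if they become equivalent after nondegenerate quadratic forms in new variables are added to them.

The *multiplicity* of a germ is the dimension of the ring of convergent power series modulo the partial derivatives of the germ. We use three facts from singularity theory [1].

1. **Elimination.** If the Hessian of a critical germ $g(x,w)$ in $w$ is nondegenerate, then $g$ is stably equivalent to $g(x,w(x))$, where $w(x)$ solves $\nabla_wg=0$.
2. **Multiplicity.** It is invariant under stable equivalence. It is finite if and only if the point is isolated among the complex zeros of the gradient.
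3. **Tougeron's theorem.** A germ of finite multiplicity $j$ is equivalent to every analytic germ with the same Taylor polynomial of degree $j+1$.

By Theorem 1, the germ of $F_{\rm b}$ at a fixed point is stably equivalent to the germ of $\Psi$ at its beliefs. We can therefore design saddles by designing $\Psi$.

### 4.2 Models glued from trees

We start with several *main variables* taking values $\pm1$, and describe their beliefs by their means $m_i\in(-1,1)$. We write $H(m_i)$ for the entropy and $D(m_i\|y_i)$ for the relative entropy of such distributions.

A *gadget* is a tree with positive potentials whose leaves $l$ carry spins $s_l=\pm1$. Each leaf is assigned to a main variable $i(l)$, and repetitions are allowed. Summing out the inner nodes gives a positive function $\psi(s)$ of the leaves. We use the same letter for its multi-affine extension. A model is obtained from finitely many gadgets by identifying each leaf with its main variable and adding unary terms $\beta_is_i$.

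Two adjustments make this a pairwise model in our sense. First, let $K_\lambda(s,s')=(1+\lambda ss')/2$. For $\lambda<1$ close to $1$, the positive matrix $B$ on the edge of a leaf factors as $K_\lambda\cdot K_\lambda^{-1}B$ with both factors positive. We can thus insert a binary node next to every leaf without changing $\psi$, which makes the glued graph simple. Second, we add gadgets with constant $\psi$ until all main variables have degree at least two.

For a gadget, define

$$W_\psi(m)=\max_b\Big[\sum_sb(s)\log\psi(s)+H(b)\Big]-\sum_lH(m_{i(l)}), \tag{14}$$

where $b$ ranges over the distributions of $s$ in which $s_l$ has mean $m_{i(l)}$. The dual of this problem is the minimization of $\log\sum_s\psi(s)\mathrm e^{as}-\sum_la_lm_{i(l)}$ over $a$. Substituting $y_l=\tanh a_l$ gives

$$W_\psi(m)=\min_y\Big[\log\psi(y)+\sum_lD(m_{i(l)}\|y_l)\Big]. \tag{15}$$

The dual objective has positive definite Hessian in $a$. So the minimizer in (15) is the only critical point, and it is nondegenerate. In particular, $W_\psi(m)$ is analytic in $(m,\psi)$.

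**Lemma 4.** *For a glued model, let*

$$\Psi_0(m)=\sum_iH(m_i)+\beta m+\sum_{\rm gadgets}W_\psi(m).$$

*For every zero gradient point of $\Psi_0$, the model has a BP fixed point at which $F_{\rm b}$ is stably equivalent to the germ of $\Psi_0$.*

*Proof.* The function $\Psi$ is $\sum_iH(m_i)+\beta m$ plus one term for each gadget. This term is the reduced Bethe objective of the tree alone, minus $\sum_lH(m_{i(l)})$.

The Bethe entropy is exact on trees [10]. So the reduced objective of the tree is the maximum of the expected log-potential plus the entropy, over all distributions on the tree with the given node marginals. As in §2.3, its Hessian is negative definite. Its maximum over the inner beliefs is the maximum in (14).

Eliminating the inner beliefs therefore turns $\Psi$ into $\Psi_0$. Now apply Theorem 1. ∎

### 4.3 Binary variables

Fix the number $n$ of main variables and a degree $d\ge2$. Let $J$ be the space of polynomials in $m$ of degree at most $d$ without constant term. The *jet* of a function is its Taylor polynomial of degree $d$ at $0$, with the constant term dropped.

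**Lemma 5.** *Every element of $J$ is the jet of a function $\beta m+\sum W_\psi(m)$, where the sum is finite and all nodes of the gadgets are binary.*

*Proof.* Let $\Sigma\subseteq J$ be the set of such jets. It contains $0$ and is closed under addition.

**Two families of gadgets.** For a single edge with $\psi=1+\varepsilon ss'$, attached to $i$ and $j$ (possibly equal), formula (15) gives

$$W_\psi=\varepsilon m_im_j+O(\varepsilon^2). \tag{16}$$

Next, take a star whose center is a spin $x$ with weight $\mathrm e^{ax}$. For each $i$, give it $N$ leaves assigned to $i$, with edge weights $1+\varepsilon w_ixs_l$, where $\varepsilon=1/N$ is small. By uniqueness, the minimizer in (15) has a common value $y_i$ on the leaves assigned to $i$. So it is the critical point of

$$g_\varepsilon(y)+\frac1\varepsilon\sum_iD(m_i\|y_i),\qquad g_\varepsilon(y)=\log\sum_{x=\pm1}\mathrm e^{ax}\prod_i(1+\varepsilon w_ixy_i)^{1/\varepsilon}.$$

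The function $g_\varepsilon(y)$ is analytic in $(\varepsilon,y)$ near $\varepsilon=0$. Multiply the critical point equation by $\varepsilon$. The implicit function theorem then gives an analytic solution $y=m+O(\varepsilon)$. Hence $W_\psi$ is analytic in $(\varepsilon,m)$ near $(0,0)$, and its value at $\varepsilon=0$ is $g_0(m)$. With $\kappa(a)=\log2\cosh a$, we have $g_0(m)=\kappa(a+wm)$. Thus the jet of $\kappa(a+wm)$ lies in the closure of $\Sigma$, for all $a$ and $w$.

**The convex cone generated by $\Sigma$ is $J$.** Otherwise some nonzero linear functional $\ell$ is nonnegative on $\Sigma$. It vanishes on linear forms because $\beta$ is arbitrary, and on quadratic forms by (16).

Let $e\ge3$ be the least degree of a homogeneous polynomial on which $\ell$ is nonzero. Powers of linear forms span the homogeneous polynomials, so $\ell((wm)^e)\ne0$ for some $w$. Apply $\ell$ to the jet of $\kappa(a+t\,wm)$ and let $t\downarrow0$. This gives

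$$\kappa^{(e)}(a)\,\ell((wm)^e)\ge0\qquad\text{for all }a.$$

But $\kappa^{(e-1)}$ is not identically zero and tends to zero at $\pm\infty$. So $\kappa^{(e)}$ takes both signs, a contradiction.

**The set $\Sigma$ contains a ball.** Multiplying $\beta$ and all log-potentials by $t\in[0,1]$ joins any element of $\Sigma$ to $0$ by a smooth path in $\Sigma$. Since $\Sigma$ spans $J$, so do the velocities of these paths at interior times. Choose $\dim J$ paths and times with linearly independent velocities. The sum of these paths, as a function of their separate time parameters, is a local diffeomorphism with values in $\Sigma$.

**Conclusion.** Finitely many elements of $\Sigma$ generate $J$ as a convex cone. By rounding coefficients to integers, every point of $J$ lies within some fixed distance $R$ of $\Sigma$. By adding a ball to itself repeatedly, $\Sigma$ contains a closed ball of radius $R$, with some center $c$.

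Given $g\in J$, choose $g'\in\Sigma$ within distance $R$ of $g-c$. Then $g-g'$ lies in this ball, so $g=g'+(g-g')\in\Sigma$. ∎

**Theorem 2.** *A critical germ is stably equivalent to the germ of $F_{\rm b}$ at a BP fixed point of some binary pairwise model if and only if its multiplicity is finite.*

*Proof.* Let $g$ be a critical germ at $0$ of finite multiplicity $j$, and take $d=j+1$. By Lemma 5, we can choose binary gadgets and $\beta$ so that $\Psi_0$ has the same jet as $g$. By Tougeron's theorem, $\Psi_0$ is equivalent to $g$. Now apply Lemma 4.

For the converse, we use Theorem A of Watanabe [11]. It states that a binary pairwise model with finite real couplings and fields has finitely many admissible complex BP fixed points. Admissible means that the message ratios are finite and nonzero, and that the update denominators and the normalizers of the variable beliefs are nonzero.

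The equivalence in §2.1 between zero gradient and consistent beliefs is linear algebra, so it persists for complex $\alpha$ near a real fixed point. Distinct such zeros of the gradient give distinct admissible complex fixed points, with messages $\exp(-\alpha_{uv})$. Hence the real fixed point is isolated among the complex zeros of the gradient, and its multiplicity is finite. ∎

### 4.4 Arbitrary domains

If large domains are allowed, every positive function $\psi$ of at least two spins comes from a gadget. Take a star whose center has as its states the sign vectors $x$. Give the center the weight $\psi(x/\lambda)$ and the edges the weights $K_\lambda(x_l,s_l)$. These are positive for $\lambda<1$ close to $1$. Summing over $x$ gives $\psi(s)$, because $\psi$ is multi-affine.

Matching finitely many derivatives is no longer enough, since germs of infinite multiplicity are not covered by Tougeron's theorem. Instead, we cancel the entropy of the main variables exactly along a sphere.

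**Theorem 3.** *A critical germ is stably equivalent to the germ of $F_{\rm b}$ at a BP fixed point of some pairwise model if and only if it is stably equivalent to the germ of $\log(1+f)$ at $0$, for a real polynomial $f$ with $f(0)=0$ and $\nabla f(0)=0$.*

*Proof.* **Necessity.** Normalize one entry of each $\alpha_{uv}$ to zero, and use the exponentials $y$ of the other entries as coordinates. By (3), $\exp F_{\rm b}$ is a rational function of $y$. Near a fixed point $y^*$ we can therefore write

$$F_{\rm b}(y)-F_{\rm b}(y^*)=\log\big(1+a(y)/b(y)\big),$$

where $a$ and $b$ are polynomials with $b(y^*)\neq0$, $a(y^*)=0$ and $\nabla a(y^*)=0$.

The polynomial $f(y,w,\lambda)=w+\lambda(a(y)-wb(y))$ vanishes with its gradient at $(y^*,0,1/b(y^*))$. There the Hessian of $\log(1+f)$ in $(w,\lambda)$ has determinant $-b(y^*)^2\ne0$. Eliminating $(w,\lambda)$ gives $\log(1+a/b)$. It remains to translate the point to the origin.

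**Reduction to a multi-affine polynomial.** Conversely, let $f(x)$ be given. Replace every occurrence of a variable $x_{i(l)}$ in every monomial by a new variable $w_l$. Call the result $\hat f(w)$, and put

$$f'=\hat f(w)+\sum_l\lambda_l(x_{i(l)}-w_l).$$

This polynomial is multi-affine and vanishes with its gradient at $0$. Eliminating $(w,\lambda)$ from $\log(1+f')$ gives $\log(1+f)$.

So we may assume that $f$ is multi-affine in $n$ variables. By adding a product of two new variables, we may assume $n\ge2$. By rescaling the variables, we may assume $|f|<1$ on $[-1,1]^n$.

**A sphere of maximizers.** Take main variables $0,1,\dots,n$ and put

$$\rho(m)=|m|^2-\frac14,\qquad P_i(m)=m_i\Big(1-\frac{\rho(m)}{n+1}\Big).$$

We have $|P_i|<1$ on the closed cube. Indeed, where $\rho>0$ the second factor lies in $(0,1)$. Where $\rho\le0$, it lies in $[1,2)$ and $|m_i|\le1/2$.

For each $i$ we build a gadget with one leaf $s_0$ assigned to $i$, and $N$ further leaves $s$ assigned to each main variable. In $P_i$, replace each power $m_j^e$ by the average of all products of $e$ distinct further leaves assigned to $j$. Call the result $\hat P_i(s)$. Each such average is within $O(1/N)$ of the $e$-th power of the mean of these spins. Hence $|\hat P_i|<1$ for large $N$, and we can take

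$$\psi_i=1+s_0\hat P_i(s)>0 .$$

Let $\pi(s)$ be the product distribution in which each leaf has the mean of its main variable. Then $\pi_i=\frac12\psi_i\,\pi$ is a distribution of $(s_0,s)$. Under it, the leaves $s$ keep their means and $s_0$ has mean $P_i(m)$. Formula (14) reads

$$H(m_i)+W_{\psi_i}(m)=\log2-\min_bD(b\|\pi_i),$$

where $b$ gives $s_0$ the mean $m_i$. The minimum is zero if $P_i(m)=m_i$. In general it is at least $\frac12(m_i-P_i(m))^2$, by Pinsker's inequality for the marginal of $s_0$. Thus the analytic function

$$\Theta(m)=\sum_{i=0}^n\big[H(m_i)+W_{\psi_i}(m)-\log2\big]$$

vanishes on the sphere $\rho=0$ and satisfies

$$\Theta(m)\le-\frac{|m|^2\rho(m)^2}{2(n+1)^2}.$$

It follows that $\nabla\Theta=0$ on the sphere. At $m^*=(\frac12,0,\dots,0)$, the Hessian of $\Theta$ is $\operatorname{diag}(-\gamma,0,\dots,0)$ with $\gamma>0$.

**Adding the polynomial.** Add one more gadget, with $\psi=1+f(s_1,\dots,s_n)$ and with $s_i$ assigned to $i$. Take $\beta=0$. The function

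$$\Xi(m,y)=\Theta(m)+\log(1+f(y))+\sum_{i=1}^nD(m_i\|y_i)$$

has zero gradient at $(m^*,0)$. We eliminate its variables in two ways.

By (15), its Hessian in $y$ is nondegenerate, and eliminating $y$ gives $\Psi_0$ up to a constant.

Its Hessian in $m$ is $\operatorname{diag}(-\gamma,1,\dots,1)$, which is also nondegenerate. For small $y$, the critical point in $m$ is

$$m=\Big(\sqrt{\tfrac14-|y|^2},\ y_1,\dots,y_n\Big),$$

where both $\Theta$ and the relative entropies vanish with their gradients. Eliminating $m$ therefore gives exactly $\log(1+f(y))$.

Hence $\Psi_0$ at $m^*$ is stably equivalent to $\log(1+f)$. Lemma 4 completes the proof. ∎

For example, up to nondegenerate quadratic terms, $x^3+y^5$ and $x^{100}$ occur as saddles of binary models. The germ $\log(1+x^2y)$ occurs in some pairwise model but in no binary one.

## 5 Discussion

Werner [14] asked whether searching for the saddles of a function is easier than solving an unrelated system of equations. For $F_{\rm b}$, Theorem 1 gives a geometric answer. The function differs from the Bethe objective $\Psi$, which one maximizes, only by a change of coordinates and a sum of squares. We make no computational claim, because $\Gamma$ is defined by differential equations and the theorem says nothing about the BP updates.

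Theorems 2 and 3 show how little can be said about the shape of a saddle in advance. Up to stable equivalence, the only restrictions are finite multiplicity in the binary case and rationality of $\exp F_{\rm b}$ in general.

Two questions remain. For cluster variation methods, we have not shown that $\Gamma$ can be chosen onto $\mathcal A$. Our argument stops there because consistent beliefs on the negative regions need not extend to the positive regions. In Theorem 3, the domains that we use grow with $f$. Theorem 2 shows that two states are not enough, and we leave open the least number that is.

## A Proof of Lemma 1

The minimizer $w^*(a)$ is analytic by the implicit function theorem. After translating and subtracting the minimum, we may assume that $w^*(a)=0$ and $f(a,0)=0$. We omit $a$ from the notation and treat $w$ as a column vector.

Put $f_t(w)=(1-t)|w|^2+tf(w)$ for $t\in[0,1]$. By Taylor's formula,

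$$\nabla f_t(w)=B_t(w)\,w,\qquad f(w)-|w|^2=w^\top Q(w)\,w,$$

where

$$B_t(w)=\int_0^1\nabla^2f_t(bw)\,\mathrm db,\qquad Q(w)=\int_0^1(1-b)\,\nabla^2f(bw)\,\mathrm db-I .$$

Both matrices are symmetric and analytic in all arguments, and $B_t$ is positive definite. Along a solution of $\dot w=-B_t^{-1}Qw$ we have

$$\frac{\mathrm d}{\mathrm dt}f_t(w)=w^\top Qw-w^\top B_tB_t^{-1}Qw=0 .$$

So a solution stays in a set $\{w\mid\min(|w|^2,f(w))\le c\}$. This set is compact, because a convex function with a unique minimizer has compact sublevel sets. Hence all solutions exist on $[0,1]$ in both directions of time.

The time-one map $z\mapsto w(a,z)$ is therefore a diffeomorphism. It is analytic in $(a,z)$, and so is its inverse. It fixes $0$ and satisfies $f(a,w(a,z))=f_0(z)=|z|^2$. ∎
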